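# MINI-BATCH COCOGRAD: TIGHT RATES AND OPTIMAL BATCH SIZE ABOVE A CRITICAL CONFLICT-TOLERANCE RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CocoGrad is a two-task gradient surgery method that modifies only the coordinates on which the task gradients disagree in sign. However, its convergence theorem covers exact gradients only, requires a bounded gradient discrepancy, and degrades quadratically as the stabilizing constant $\epsilon$ shrinks. We analyze the unmodified CocoGrad direction on mini-batches of size $B$. We assume an $H$-smooth, lower-bounded total loss, unbiased gradients of variance $\sigma^2$, and plain steps of size at most $1/H$. The behavior changes at the conflict-tolerance radius $c_\star=(1+\sqrt{1+\epsilon})/2$. For radii $c\ge c_\star$, the error floor in squared Pareto stationarity is $O(\sigma^4/(\epsilon B^2))$, with no discrepancy assumption. Recent analyses of same-batch multi-gradient methods give $O(\sigma^2/B)$. For fixed $\epsilon$, accuracy $\eta$ therefore takes batches of size $O(\eta^{-1})$ and the optimal $O(\eta^{-4})$ samples. This batch size is optimal among comparably scaled rules that protect both tasks on the current batch as well as CocoGrad does. Under a mean-square discrepancy bound $D\ge\epsilon$, we also obtain a rate for the gradient of the total loss. For $c\ge c_\star$, it is tight up to an absolute constant once it falls below explicit initial scales. Finally, for $0<c<c_\star$ and $D\ge4c_\star^2$, making this gradient small requires batches of size $\Theta(\eta^{-2})$.

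## 1 INTRODUCTION

Gradient surgery is widely used when several objectives train the same parameters (Yu et al., 2020; Liu et al., 2021). A recent example is CocoGrad, proposed with the Hourglass multimodal model (Anonymous, 2027). It keeps the summed gradient where the two tasks agree in sign, and applies a clipped, closed-form correction elsewhere. Its authors prove that, with exact gradients and their largest admissible step,

$$\min_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2(1+c)^2H\Delta}{\mu^2T},\qquad \mu=\frac{\epsilon}{D+\epsilon}.\tag{1}$$

Here $\Delta$ bounds the initial loss gap, and $D$ (their $D_{\max}$) bounds the squared gradient discrepancy on the conflicting coordinates. However, the algorithm computes its mask, its coefficient and its direction from a single mini-batch, and Eq. 1 does not cover the resulting bias.

Guarantees for stochastic gradient surgery are of two kinds. The first kind changes the algorithm by tracking gradients or drawing independent batches (Fernando et al., 2023; Xiao et al., 2023; Chen et al., 2024). Small batches then suffice, but the update need not protect the tasks on the current batch. The second kind keeps the same-batch update and suppresses its bias with large batches (Liu & Vicente, 2024; Chen, 2026; Huang & Chen, 2026). The best bounds of this kind that we know need batches of order $\eta^{-2}$ for accuracy $\eta$.

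We show that CocoGrad needs only order $\eta^{-1}$, provided its radius is large enough. The stabilizer makes the unclipped correction a Lipschitz function of the gradient discrepancy. The mask is discontinuous, but it discards only entries of the discrepancy that are dominated by the summed gradient. Together these facts make the bias second order in the noise. Clipping can destroy this property, and it can occur exactly when $c<c_\star$.

For a smooth, lower-bounded total loss, unbiased bounded-variance gradients, and plain steps of size at most $1/H$, we contribute the following:

- We prove a mini-batch convergence theorem for every radius. With exact gradients, it improves Eq. 1 by a factor of at least $(1+c)^2/\mu$. No discrepancy assumption is needed for Pareto stationarity, for $c<1$, or when each task is smooth and bounded below.
- We match every term of the gradient bound by a lower bound when $c\ge c_\star$, $D\ge\epsilon$, and the bound is below $\min\{D,H\Delta\}$. For $D\ge4c_\star^2$, the necessary batch size drops from $\Theta(\eta^{-2})$ to $\Theta(\eta^{-1})$ exactly at $c_\star$.
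- We show that, for $c\ge c_\star$ and small $\eta$, CocoGrad reaches Pareto stationarity with the optimal batch size, up to an absolute constant, among all rules with the same scaling and task protection.

## 2 RELATED WORK

### 2.1 Gradient Surgery with Exact Gradients

MGDA (Désidéri, 2012) follows the shortest convex combination of the task gradients. PCGrad (Yu et al., 2020) removes opposing components by projection. CAGrad (Liu et al., 2021) optimizes the worst task inside a ball around the average gradient, and reaches stationarity of the average loss for radii below one. Hu et al. (2026) derive $O(1/T)$ rates in squared Pareto stationarity for many such rules from one alignment condition. The closest result to ours is Eq. 1.

These analyses do not involve sampling noise. Our noiseless upper bound uses the same alignment argument, and the main work of this paper lies in the stochastic case and the lower bounds.

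### 2.2 Gradient Surgery with Stochastic Gradients

Stochastic multi-gradient descent (SMG) applies MGDA to a mini-batch (Liu & Vicente, 2024). Chen (2026) bounds its squared Pareto measure by $O(\Delta/(\alpha T)+\sigma^2/B)$ for step size $\alpha$. Huang & Chen (2026) obtain the same order for MoRe, which falls back to fixed weights near degeneracy, and show that the MGDA direction is Lipschitz on bounded nondegenerate sets. Both works allow any number of tasks. Tracking and double sampling achieve constant batch sizes (Fernando et al., 2023; Xiao et al., 2023; Chen et al., 2024; Chen, 2026).

We use several earlier ideas. Zhou et al. (2022) trace the bias to the correlation between weights and gradients. Fernando et al. (2023) regularize the MGDA subproblem to stabilize its weights. Hu et al. (2020) show that smooth nonlinearities need smaller inner batches than Lipschitz ones in conditional stochastic optimization. Koloskova et al. (2023) prove a floor of order $\min\{\sigma,\sigma^2/\tau\}$ for SGD clipped at level $\tau$. Our floor has the same form, and two of our lower bounds adapt their rare-outlier noise. Another adapts the device of Drori & Shamir (2020) of putting noise in a new coordinate at each step.

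The bounds above do not cover a noise-dependent sign mask. In contrast, our analysis handles the mask using second moments alone, without bounded gradients or nondegeneracy.

## 3 METHOD

### 3.1 Mini-Batch CocoGrad

Let $\mathcal L_u,\mathcal L_g$ be the differentiable weighted task losses, and let $\mathcal L=\mathcal L_u+\mathcal L_g$. At the current iterate, write

$$g=\nabla\mathcal L_u+\nabla\mathcal L_g,\qquad h=\nabla\mathcal L_u-\nabla\mathcal L_g.$$

A mini-batch gives estimates $\hat u,\hat v$ of the two task gradients. Define the errors $e,f$ by

$$\hat g=\hat u+\hat v=g+e,\qquad \hat h=\hat u-\hat v=h+f.$$

The masks are $\mathbf S_i=\mathbb I[\hat u_i\hat v_i\ge0]$ and $\mathbf C=\mathbf 1-\mathbf S$. Put $k=\mathbf C\odot\hat h$ and $r=\|k\|$. For $c\ge0$ and $\epsilon>0$, the CocoGrad update of Anonymous (2027) is

$$\beta_0=-\frac{\langle k,\hat g\rangle}{r^2+\epsilon},\qquad \rho=\frac{c\,\|\mathbf C\odot\hat g\|}{r+\epsilon},\qquad \beta^*=\mathrm{clip}(\beta_0,-\rho,\rho),\tag{2}$$

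$$d=\hat g+\beta^*k,\qquad \theta_{t+1}=\theta_t-\alpha d_t.\tag{3}$$

As in the original analysis, we study this plain step and do not pass $d_t$ through Adam.

### 3.2 Second-Order Bias Control

Define

$$M(k)=\Big(I+\frac{kk^\top}{\epsilon}\Big)^{-1},\qquad c_\star=\frac{1+\sqrt{1+\epsilon}}2,\qquad \gamma=\max\Big\{0,\,1-\frac c{c_\star}\Big\}.\tag{4}$$

Appendix A shows that $d=(M(k)+W)\hat g$, where $0\preceq W\preceq\gamma I$ accounts for clipping. The bias arises because this matrix is correlated with $e$. We compare $M(k)$ with an independent copy, which is uncorrelated with $e$. Near stationarity their difference is proportional to the noise, so its product with $e$ is quadratic in the noise. The copy appears only in the proof, which is given in Appendix B.

## 4 MAIN RESULTS

### 4.1 Setup

Let $\mathbb E_t$ denote expectation given the history before batch $t$, and put $s^2=\sigma^2/B$.

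- **(A1)** $\nabla\mathcal L$ is $H$-Lipschitz.
- **(A2)** $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.
- **(A3)** Each batch averages $B$ conditionally i.i.d. unbiased samples, and $\mathbb E_t(\|e\|^2+\|f\|^2)\le s^2$. The noises of the two tasks may be correlated.

Some statements also use the following.

- **(A4)** $\mathbb E_t\|k_t\|^2\le D$ for all $t$.

For $\sigma=0$, these are exactly the assumptions behind Eq. 1. Besides $\|\nabla\mathcal L\|$, we use the Pareto measure $\mathcal P(\theta)=\min_{|b|\le1}\|g+bh\|$. It is twice the distance from the origin to the segment joining the task gradients.

### 4.2 Overall Guarantee

Define

$$\chi=\min\Big\{1,\ \gamma+\frac{60s^2}{\epsilon}\Big\},\qquad \mathcal E=\frac{2\Delta}{\alpha T}+(\alpha H+\chi)s^2,\qquad \nu=1-\frac{c\sqrt D}{\sqrt D+\epsilon}.\tag{5}$$

**Theorem 1: Mini-Batch Convergence.** *Assume (A1)–(A3), and let $c\ge0$ and $0<\alpha\le1/H$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run.*

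*(i) We have $\mathbb E\,\mathcal P(\theta_\tau)^2\le46\,\mathcal E$.*

*(ii) Under (A4),*

$$\mathbb E\|\nabla\mathcal L(\theta_\tau)\|^2\le\frac{\mathcal E}{\mu},\qquad\text{and, if }\nu>0,\qquad \mathbb E\|\nabla\mathcal L(\theta_\tau)\|^2\le\frac1\nu\Big(\sqrt{\frac{2\Delta}{\alpha T}}+3s\Big)^2.\tag{6}$$

*For $c<1$, the second bound holds without (A4), with $1-c$ in place of $\nu$.*

*(iii) Suppose, instead of (A4), that each task loss is $H$-smooth and bounded below. Put $\Gamma=\mathcal L(\theta_0)-\inf\mathcal L_u-\inf\mathcal L_g$ and $\bar D=4H\Gamma+2\alpha HT\mathcal E+s^2$. Then*

$$\big(\mathbb E\|\nabla\mathcal L(\theta_\tau)\|\big)^2\le(1+\bar D/\epsilon)\,\mathcal E.$$

*(iv) Assume (A4). Take deterministic schedules $\alpha_t\in(0,1/H]$ and $B_t$, with corresponding $s_t,\chi_t$. If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t(\alpha_tH+\chi_t)s_t^2<\infty$, then $\nabla\mathcal L(\theta_t)\to0$ almost surely.*

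Table 1: Guarantees for two tasks. The last column is the batch size that the bound requires for accuracy $\eta$, with the other problem parameters and $\epsilon$ fixed.

| Result | Setting | Measure | Bound | Batch |
|---|---|---|---|---|
| Anonymous (2027) | exact, (A4) | $\lVert\nabla\mathcal L\rVert^2$ | $2(1+c)^2H\Delta/(\mu^2T)$ | – |
| **Theorem 1(ii)** | exact, (A4) | $\lVert\nabla\mathcal L\rVert^2$ | $2H\Delta/(\max\{\mu,\nu\}T)$ | – |
| Chen (2026); Huang & Chen (2026) | SMG; MoRe | $\mathcal P^2$ | $O(\frac{\Delta}{\alpha T}+\frac{\sigma^2}{B})$ | $\eta^{-2}$ |
| **Theorem 1(i)** | $c\ge c_\star$ | $\mathcal P^2$ | $O(\frac{\Delta}{\alpha T}+\frac{\alpha H\sigma^2}{B}+\frac{\sigma^4}{\epsilon B^2})$ | $\eta^{-1}$ |
| **Theorem 1(ii)** | $c\ge c_\star$, (A4) | $\lVert\nabla\mathcal L\rVert^2$ | previous row divided by $\mu$ | $\eta^{-1}$ |

**Training Recipe.** Let $c\ge c_\star$ and $\sigma,\delta>0$. Choose

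$$B=\Big\lceil\min\Big\{\frac{3\sigma^2}{\delta^2},\frac{14\sigma^2}{\delta\sqrt\epsilon}\Big\}\Big\rceil,\qquad \alpha=\frac1H\min\Big\{1,\frac{\delta^2}{3s^2}\Big\},\qquad T=\Big\lceil\frac{6\Delta}{\alpha\delta^2}\Big\rceil.\tag{7}$$

Each of the three terms of $\mathcal E$ is then at most $\delta^2/3$, and

$$BT\le\Big(1+\frac{3\sigma^2}{\delta^2}\Big)\Big(1+\frac{6H\Delta}{\delta^2}\Big).$$

Taking $\delta^2=\eta^2/46$ in part (i), or $\delta^2=\mu\eta^2$ in part (ii), gives $B=O(\eta^{-1})$ and $BT=O(\eta^{-4})$. Part (iii) gives the same orders, because $\alpha HT\mathcal E\le6H\Delta+\delta^2$ keeps $\bar D$ bounded.

This sample order is optimal. For identical tasks, $\mathcal P=\|\nabla\mathcal L\|$. Every stochastic first-order method then needs $\Omega(H\Delta\sigma^2\eta^{-4})$ samples in the worst case, once $\eta^2$ is below a small multiple of $H\Delta$ (Arjevani et al., 2023).

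For $c\ge c_\star$, part (iv) applies with $\alpha_t=1/(H(t+1))$ and batches as small as $B_t=\lceil\log(t+2)\rceil$.

### 4.3 Tightness Study

Fix $H,\Delta,D,\epsilon>0$, $\sigma,c\ge0$, integers $B,T\ge1$, and $0<\alpha\le1/H$. Let $\mathcal R$ be the supremum of $\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2$ over all problems, of any dimension, that satisfy (A1)–(A4).

**Theorem 2: Lower Bounds for CocoGrad.**

*(i) For every $c\ge0$, with $m=\max\{\mu,\nu\}$,*

$$\mathcal R\ge\frac1{80}\min\Big\{D,\ H\Delta,\ \frac1m\Big(\frac{\Delta}{\alpha T}+\alpha Hs^2\Big)\Big\}.$$

*(ii) Let $D\ge\epsilon$. Suppose that $c\ge c_\star$, or that $c\ge1$ and $D\le1$. Then*

$$\mathcal R\ge10^{-6}\min\Big\{D,\ H\Delta,\ \frac1\mu\Big(\frac{\Delta}{\alpha T}+\alpha Hs^2+\frac{s^4}{\epsilon}\Big)\Big\}.$$

*(iii) Let $c>0$, and suppose that $c(r_0^2+\epsilon)<r_0(r_0+\epsilon)$ for some $0<r_0\le\sqrt D$. Then $\mathcal R\ge\kappa\min\{s,s_0\}^2$, where $\kappa,s_0>0$ depend only on $c,\epsilon,r_0,H\Delta$. If $c<c_\star$ and $D\ge4c_\star^2$, one may take $r_0=2c_\star$.*

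**Tightness of the Rate.** When the bound in Eq. 6 is below $\min\{D,H\Delta\}$, it is tight up to an absolute constant in three regimes:

- exact gradients, with any $c$;
- $c\ge c_\star$ and $D\ge\epsilon$;
- the radius $c=1$ chosen by Anonymous (2027), provided $\epsilon\le D\le1$ and $\alpha H\ge\epsilon$. Here $\gamma\le\epsilon/4$, so $\gamma s^2$ is absorbed by $\alpha Hs^2$.

**Effect of the Radius.** Fix $H,\Delta,\sigma,\epsilon>0$ and $D\ge4c_\star^2$. Let $B_c(\eta)$ be the least batch size for which some $\alpha\le1/H$ and $T$ give $\mathcal R\le\eta^2$. As $\eta\to0$,

$$B_c(\eta)=\begin{cases}1,&c=0,\\ \Theta(\eta^{-2}),&0<c<c_\star,\\ \Theta(\eta^{-1}),&c\ge c_\star.\end{cases}\tag{8}$$

The first case is ordinary SGD (Ghadimi & Lan, 2013). The other upper bounds follow from Theorem 1(ii), using $\chi\le1$ and $\chi\le60s^2/\epsilon$ respectively. The lower bounds follow from Theorem 2(iii) and 2(ii).

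**Comparison with Other Surgery Rules.** Call a method *$\epsilon$-protective* if its direction $d$ satisfies, on every batch,

$$\min\{\langle\hat u,d\rangle,\langle\hat v,d\rangle\}\ge-\frac\epsilon8,\qquad \|d\|\le2(\|\hat u\|+\|\hat v\|),\qquad d=2\hat u\ \text{ if }\hat u=\hat v.\tag{9}$$

The first condition limits the first-order harm to either task. The other two fix the scale and leave identical gradients unchanged. Memory and randomization are allowed. CocoGrad with $c\ge c_\star$ is $\epsilon$-protective by Lemma 2. Two-task PCGrad and twice the MGDA direction are $0$-protective.

**Theorem 3: Lower Bound for All Protective Methods.** *Let $\epsilon\ge0$ and $0<12s^2\le H\Delta$. There is a one-dimensional problem satisfying (A1)–(A3), with identical convex nonnegative task losses, that has the following property. For every $\epsilon$-protective method whose steps $\alpha_t\in(0,1/H]$ are chosen before batch $t$, with probability at least $1/2$,*

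$$\mathcal P(\theta_t)\ge\frac1{64}\min\Big\{s,\frac{s^2}{\sqrt\epsilon}\Big\}\qquad\text{for all }t.$$

*For $\epsilon=0$, the minimum means $s$.*

If $12s^2>H\Delta$, the theorem applies with $s^2$ replaced by $H\Delta/12$, since (A3) is an upper bound. Hence, for small $\eta$, every $\epsilon$-protective method needs

$$B=\Omega\Big(\min\Big\{\frac{\sigma^2}{\eta^2},\frac{\sigma^2}{\eta\sqrt\epsilon}\Big\}\Big)$$

to guarantee $\mathbb E\mathcal P^2\le\eta^2$. This matches Eq. 7. The case $\epsilon=0$ shows that a sharper analysis of SMG, at these step sizes, cannot close the gap in Table 1.

**Scope.** The second-order floor improves on $s^2$ only when $60\sigma^2/B<\epsilon$. Theorem 3 shows that a condition of this order is unavoidable, so the gain is paid for by the tolerance $\epsilon/8$ in Eq. 9. All lower bounds are worst-case statements, and their noise distributions may depend on $B$. For $0<c<c_\star$, Eq. 8 determines the order in $\eta$ but not the dependence on the other parameters.

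## 5 CONCLUSION

We extend the convergence theorem of CocoGrad to mini-batches, sharpen its noiseless rate, and identify conditions under which its discrepancy assumption can be dropped. At and above the radius $c_\star$, the bias is second order in the noise, and the batch size for Pareto stationarity is optimal among $\epsilon$-protective methods. For positive radii below $c_\star$, clipping can create a first-order bias. The combination with Adam and the case of more than two tasks are not covered here.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been checked by a proof assistant.

## REFERENCES

Anonymous. Hourglass: Towards better unified multimodal modeling through hierarchical sharing and conflict-aware gradient surgery. Under review at ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

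D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *JMLR*, 25, 2024.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350, 2012.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

L. Dubins and L. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 53(2), 1965.

H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen. Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach. In *ICLR*, 2023.

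S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In *NeurIPS*, 2020.

Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

C. Huang and L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

A. Koloskova, H. Hendrikx, and S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *ICML*, 2023.

B. Liu, X. Liu, X. Jin, P. Stone, and Q. Liu. Conflict-averse gradient descent for multi-task learning. In *NeurIPS*, 2021.

S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research*, 2024.

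P. Xiao, H. Ban, and K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. In *NeurIPS*, 2023.

T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. In *NeurIPS*, 2020.

S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. In *NeurIPS*, 2022.

## APPENDIX

## A DERIVATION OF THE MATRIX FORM

We use three identities. First, $\hat g_i^2-\hat h_i^2=4\hat u_i\hat v_i$ gives

$$\mathbf S_i=1\iff|\hat h_i|\le|\hat g_i|.\tag{10}$$

Second, $\epsilon=4c_\star(c_\star-1)$ gives

$$c_\star(r^2+\epsilon)-r(r+\epsilon)=(c_\star-1)(r-2c_\star)^2\ge0.\tag{11}$$

Third, $M(k)=I-kk^\top/(r^2+\epsilon)$. For any vector $x$ and $b=-\langle k,x\rangle/(r^2+\epsilon)$, it follows that

$$M(k)x=x+bk,\qquad\langle k,M(k)x\rangle=-\epsilon b,\qquad x^\top M(k)x=\|M(k)x\|^2+\epsilon b^2.\tag{12}$$

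**Lemma 1: Matrix Form of the Update.** *We have $d=A\hat g$ for a symmetric matrix $A=M(k)+W$ with*

$$0\preceq W\preceq\gamma I,\qquad\frac{\epsilon}{r^2+\epsilon}I\preceq A\preceq I.$$

*Moreover, $|\beta^*|\le1$ and $\|\mathbf S\odot\hat h\|\le\|d\|$. If $c\ge c_\star$, then $\beta^*=\beta_0$.*

*Proof.* Write $\beta^*=\lambda\beta_0$, where $\lambda=\min\{1,\rho/|\beta_0|\}$, and $\lambda=1$ if $\beta_0=0$. If $\beta_0\ne0$, then $|\langle k,\hat g\rangle|\le r\|\mathbf C\odot\hat g\|$ and Eq. 11 give

$$\frac{\rho}{|\beta_0|}\ge\frac{c(r^2+\epsilon)}{r(r+\epsilon)}\ge\frac c{c_\star}.\tag{13}$$

Thus $0\le1-\lambda\le\gamma$, which proves the last claim. Set $W=(1-\lambda)kk^\top/(r^2+\epsilon)$. Then $A=I-\lambda kk^\top/(r^2+\epsilon)$, and the matrix claims follow.

By Eq. 10, $\|\mathbf C\odot\hat g\|\le r$, so $|\beta^*|\le|\beta_0|\le1$. Eq. 10 also gives $\|\mathbf S\odot\hat h\|\le\|\mathbf S\odot\hat g\|=\|\mathbf S\odot d\|\le\|d\|$. ∎

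**Lemma 2: Task Protection.** *For $c\ge c_\star$, CocoGrad satisfies Eq. 9.*

*Proof.* Here $d=M(k)\hat g$, so Eq. 12 gives

$$\langle\hat g,d\rangle=\|d\|^2+\epsilon\beta_0^2,\qquad\langle\hat h,d\rangle=\langle\mathbf S\odot\hat h,d\rangle-\epsilon\beta_0.$$

By Lemma 1, $|\langle\mathbf S\odot\hat h,d\rangle|\le\|d\|^2$. Hence

$$\langle\hat g\pm\hat h,d\rangle\ge\epsilon(\beta_0^2-|\beta_0|)\ge-\epsilon/4.$$

Since $\hat g\pm\hat h$ equals $2\hat u$ or $2\hat v$, the first condition holds. The second follows from $\|d\|\le\|\hat g\|$. The third holds because $\hat u=\hat v$ forces $k=0$. ∎

**Lemma 3: Stability of the Unclipped Matrix.** *For all vectors $k,k',x$,*

$$\|(M(k)-M(k'))x\|\le\frac{\sqrt5}{2\sqrt\epsilon}\,\|k-k'\|\sqrt{x^\top M(k')x}.$$

*Proof.* Put $w=k-k'$ and $y=M(k')x$. The resolvent identity and $kk^\top-k'k'^\top=kw^\top+wk'^\top$ give

$$(M(k)-M(k'))x=-\frac1\epsilon M(k)\big(k\langle w,y\rangle+w\langle k',y\rangle\big).$$

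We have $\|M(k)\|\le1$ and $\|M(k)k\|=\epsilon r/(r^2+\epsilon)\le\sqrt\epsilon/2$. The norm of the right side is therefore at most

$$\frac{\|w\|}{\sqrt\epsilon}\Big(\frac{\|y\|}2+\frac{|\langle k',y\rangle|}{\sqrt\epsilon}\Big).$$

By Eq. 12, $\|y\|^2+\langle k',y\rangle^2/\epsilon=x^\top M(k')x$. Cauchy–Schwarz completes the proof. ∎

## B CONVERGENCE ANALYSIS OF MINI-BATCH COCOGRAD

**Definitions.** In Lemmas 4–7 we fix an iteration and condition on its history, so that $g$ and $h$ are deterministic. Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and

$$Q_0=\mathbb E[g^\top M(k)g],\qquad Q_1=\mathbb E[g^\top Wg],\qquad Q=Q_0+Q_1,\qquad z=k-h.$$

**Assumptions.** We assume (A1)–(A3), and use (A4) only where indicated. By (A3), $\|e\|+\|f\|$ has $L^2$ norm at most $\sqrt2\,s$.

**Lemma 4: Upper Bound for the Mask Error.** *We have $\|z\|_{L^2}\le\sqrt2\,s+\sqrt{Q_0}$.*

*Proof.* If $\mathbf C_i=1$, then $z_i=f_i$. If $\mathbf S_i=1$, then $z_i=f_i-\hat h_i$, and Eq. 10 gives $|z_i|\le|f_i|+|e_i|+|g_i|$. Therefore

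$$\|z\|\le\|e\|+\|f\|+\|\mathbf S\odot g\|.$$

The matrix $M(k)$ is positive definite and block diagonal for the two sets of coordinates. Its block on the coordinates of $\mathbf S$ is the identity. Hence $\|\mathbf S\odot g\|^2\le g^\top M(k)g$. Taking $L^2$ norms proves the claim. ∎

**Lemma 5: Upper Bound for the Bias.** *The quantity $X=\mathbb E\langle Ag,e\rangle$ satisfies $2|X|\le Q+\chi s^2$.*

*Proof.* Since $0\preceq A\preceq I$, we have $2|g^\top Ae|\le g^\top Ag+\|e\|^2$. Thus $2|X|\le Q+s^2$. In the same way,

$$2|\mathbb E\langle Wg,e\rangle|\le Q_1+\gamma s^2.$$

It remains to show that $X_0=\mathbb E\langle M(k)g,e\rangle$ satisfies

$$2|X_0|\le Q_0+60s^4/\epsilon.\tag{14}$$

Since $M(k)^2\preceq M(k)$, we have $|X_0|\le s\sqrt{Q_0}$. This proves Eq. 14 when $Q_0\ge4s^2$.

Suppose that $Q_0<4s^2$. Lemma 4 gives $\|z\|_{L^2}\le(2+\sqrt2)s$. Let $k'$ come from an independent copy of the batch, and put $z'=k'-h$ and $q'=g^\top M(k')g$. Independence and $\mathbb Ee=0$ give

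$$X_0=\mathbb E\langle(M(k)-M(k'))g,e\rangle.$$

Apply Lemma 3 with $\|k-k'\|\le\|z\|+\|z'\|$, and then use independence and Cauchy–Schwarz:

$$|X_0|\le\frac{\sqrt5}{2\sqrt\epsilon}\Big(\mathbb E\big[\|z\|\|e\|\big]\,\mathbb E\sqrt{q'}+\mathbb E\big[\|z'\|\sqrt{q'}\big]\,\mathbb E\|e\|\Big)\le\sqrt{\frac5\epsilon}\;s\,\|z\|_{L^2}\sqrt{Q_0}.$$

Thus $2|X_0|\le Q_0+5(2+\sqrt2)^2s^4/\epsilon$. Since $5(2+\sqrt2)^2<60$, Eq. 14 follows. ∎

**Lemma 6: Expected Descent.** *For $0<\alpha\le1/H$,*

$$\mathbb E\,\mathcal L(\theta-\alpha d)\le\mathcal L(\theta)-\frac\alpha2Q+\frac\alpha2(\alpha H+\chi)s^2.\tag{15}$$

*Proof.* We have $\mathbb E\langle g,d\rangle=Q+X$. Since $A^2\preceq A\preceq I$,

$$\mathbb E\|d\|^2\le\mathbb E[\hat g^\top A\hat g]\le Q+2X+s^2.$$

Smoothness then gives

$$\mathbb E\,\mathcal L(\theta-\alpha d)-\mathcal L(\theta)\le-\alpha\Big(1-\frac{\alpha H}2\Big)Q-\alpha(1-\alpha H)X+\frac{\alpha^2H}2s^2.$$

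Substitute $-X\le(Q+\chi s^2)/2$ from Lemma 5, and use $0\le1-\alpha H\le1$. ∎

**Lemma 7: From Descent to Stationarity.** *We have $\mathcal P^2\le30Q+16\chi s^2$. Under (A4),*

$$\mu\|g\|^2\le Q,\qquad\text{and, if }\nu>0,\qquad\sqrt\nu\,\|g\|\le\sqrt Q+2s.$$

*For $c<1$, the last inequality holds without (A4), with $1-c$ in place of $\nu$.*

*Proof.* The identity

$$g+\beta^*h=d+\beta^*\,\mathbf S\odot\hat h-e-\beta^*f$$

and Lemma 1 give $\mathcal P\le2\|d\|+\|e\|+\|f\|$. Also $\|d\|_{L^2}\le\|Ag\|_{L^2}+s\le\sqrt Q+s$. Hence

$$\mathcal P\le2\sqrt Q+(2+\sqrt2)s.$$

If $Q\ge s^2$, this gives $\mathcal P^2\le30Q$. If $60s^2>\epsilon$, then $\chi=1$, and Cauchy–Schwarz gives $\mathcal P^2\le16(Q+\chi s^2)$.

In the remaining case, $Q<s^2\le\epsilon/60$. Put $b=-\langle k,g\rangle/(r^2+\epsilon)$. By Eq. 12,

$$\mathbb E\|g+bk\|^2+\epsilon\,\mathbb Eb^2=Q_0\le Q.$$

Markov's inequality gives $\Pr(|b|\le1)\ge59/60$. On that event, $\mathcal P\le\|g+bk\|+|b|\|z\|$. Taking expectations and using Lemma 4,

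$$\tfrac{59}{60}\mathcal P\le\sqrt Q+\sqrt{Q/\epsilon}\,(1+\sqrt2)s\le1.32\sqrt Q.$$

The first claim thus holds in every case.

Under (A4), Lemma 1 and Jensen's inequality give $Q\ge\mathbb E[\epsilon/(r^2+\epsilon)]\,\|g\|^2\ge\mu\|g\|^2$.

Finally, let $\psi(r)=\max\{0,1-cr/(r+\epsilon)\}$. This function is convex, nonincreasing and at most one. Since $|\beta^*|\le\rho$ and $A\succeq0$, we have $\hat g^\top A\hat g=\langle\hat g,d\rangle\ge\psi(r)\|\hat g\|^2$. Therefore

$$\sqrt{\mathbb E\psi(r)}\,\|g\|\le\big\|\sqrt{\psi(r)}\,\hat g\big\|_{L^2}+s\le\|A^{1/2}\hat g\|_{L^2}+s\le\sqrt Q+2s.$$

Under (A4), $\mathbb E\psi(r)\ge\psi(\sqrt D)\ge\nu$. For $c<1$, we always have $\psi(r)\ge1-c$. ∎

**Proof of Theorem 1.** By Eq. 15, (A2) and induction, each $\mathcal L(\theta_t)$ is integrable. Summing Eq. 15 over $t<T$ gives

$$\mathbb EQ_\tau\le\mathcal E.\tag{16}$$

Lemma 7 now yields part (i) and the first bound of part (ii).

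For the second bound, note that the proof of Lemma 6 gives the noise coefficient $\alpha H+(1-\alpha H)\chi\le1$. Hence $\mathbb EQ_\tau\le2\Delta/(\alpha T)+s^2$. Taking unconditional $L^2$ norms in the last inequality of Lemma 7 gives

$$\sqrt{\nu\,\mathbb E\|g_\tau\|^2}\le\sqrt{2\Delta/(\alpha T)}+3s.$$

The same argument applies with $1-c$ in place of $\nu$.

For part (iii), an $H$-smooth lower-bounded function $F$ satisfies $\|\nabla F\|^2\le2H(F-\inf F)$. Applying this to both tasks,

$$\|h_t\|^2\le4H\big(\Gamma+\mathcal L(\theta_t)-\mathcal L(\theta_0)\big).$$

For $t<T$, Eq. 15 gives $\mathbb E\mathcal L(\theta_t)-\mathcal L(\theta_0)\le\alpha T\mathcal E/2$. Thus $\mathbb Er_t^2\le\mathbb E\|h_t\|^2+s^2\le\bar D$. By Cauchy–Schwarz, Lemma 1 and Eq. 16,

$$(\mathbb E\|g_\tau\|)^2\le\mathbb E\Big[\frac{\epsilon\|g_\tau\|^2}{r_\tau^2+\epsilon}\Big]\,\mathbb E\Big[1+\frac{r_\tau^2}\epsilon\Big]\le\mathcal E\Big(1+\frac{\bar D}\epsilon\Big).$$

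For part (iv), we use the excursion argument of Bertsekas & Tsitsiklis (2000). Summing Eq. 15 and applying Lemma 7 gives $\sum_t\alpha_t\mathbb E\|g_t\|^2<\infty$. Hence, almost surely, $\sum_t\alpha_t\|g_t\|^2<\infty$ and $\liminf_t\|g_t\|=0$. Since $\mathbb E_t\|d_t\|^2\le\|g_t\|^2+s_t^2$, the martingale $Y_n=\sum_{t<n}\alpha_t(d_t-\mathbb E_td_t)$ is bounded in $L^2$. It therefore converges almost surely.

Fix a path with these properties. Suppose that $\|g_i\|\ge2\delta>0$ for infinitely many $i$. For each such $i$, let $j>i$ be the first index with $\|g_j\|<\delta$. For $i\le t<j$,

$$\|\mathbb E_td_t\|\le\|g_t\|+\sigma\le(\delta^{-1}+\sigma\delta^{-2})\|g_t\|^2.$$

By (A1),

$$\frac\delta H\le\|\theta_j-\theta_i\|\le(\delta^{-1}+\sigma\delta^{-2})\sum_{t\ge i}\alpha_t\|g_t\|^2+\sup_{n\ge i}\|Y_n-Y_i\|.$$

The right side tends to zero as $i\to\infty$, a contradiction. ∎

## C LOWER-BOUND CONSTRUCTIONS

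**Definitions.** All runs start at the origin. We specify the total loss $\mathcal L$ and a constant vector $h$, and take the task losses to be $(\mathcal L\pm\langle h,\theta\rangle)/2$.

For $0<\zeta\le\sqrt{H\Delta}$, put $R=\Delta/(2\zeta)$. Define the *ramp* $\ell_\zeta$ by

$$\ell_\zeta'(x)=\mathrm{clip}(\zeta+H(x+R),0,\zeta),\qquad\inf\ell_\zeta=0.$$

It is convex and $H$-smooth, and has slope $\zeta$ on $[-R,\infty)$. Also $\ell_\zeta(0)=\zeta R+\zeta^2/(2H)\le\Delta$.

Given $0<p\le1$, independently mark each sample as type 1 or type 2, with probability $p/(2B)$ each. Let $N_1,N_2$ be the counts in a batch, and let $N=N_1+N_2$. Any affine function of $(N_1,N_2)$ is an average of $B$ i.i.d. samples, as (A3) requires. The counts satisfy

$$\mathbb EN=\mathbb E(N_1-N_2)^2=p,\qquad\operatorname{Var}N\le p,\qquad\Pr(N=0)\ge1-p,$$

$$\mathbb E\big[N\,\mathbb I[N\ge2]\big]\le\mathbb E[N(N-1)]\le p^2.\tag{17}$$

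**Lemma 8: Uphill Drift.** *Let $x_0=0$ and $x_{t+1}=x_t-\alpha_ty_t$, where $\alpha_t\in(0,1/H]$ is determined before step $t$. Suppose that, whenever $x_t\ge-R$, the variable $y_t$ has a finite conditional second moment and*

$$\mathbb E_ty_t^2\le-HR\;\mathbb E_ty_t.$$

*Then $x_t\ge-R$ for all $t$ with probability at least $1/2$.*

*Proof.* We use the inequality of Dubins & Savage (1965). Let adapted real variables $X_t$ have finite conditional means $m_t$ and conditional variances $V_t$. Then, for all $a,b>0$,

$$\Pr\Big(\exists n:\ \sum_{t\le n}X_t\ge b+\sum_{t\le n}(m_t+aV_t)\Big)\le\frac1{1+ab}.$$

Take $X_t=\alpha_ty_t\,\mathbb I[x_0,\dots,x_t\ge-R]$, $a=1/R$ and $b=R$. The hypothesis and $\alpha_t\le1/H$ give $m_t+aV_t\le0$. Leaving $[-R,\infty)$ forces $\sum_{t\le n}X_t>R$ for some $n$. This has probability at most $1/2$. ∎

**Proof of Theorem 2(i).** In both constructions, $f=0$ and $h$ is $\sqrt D$ times the first coordinate vector, so (A4) holds. If $\hat g_1=\zeta\in(0,\sqrt D)$, then only the first coordinate conflicts. Eq. 2 gives $d_1=m\zeta$, and the other coordinates of $d$ equal those of $\hat g$.

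*The optimization term.* Take the noiseless ramp with $\zeta^2=\frac12\min\{D,H\Delta,\Delta/(\alpha mT)\}$. Since $T\alpha m\zeta\le R$, the first $T$ iterates all have gradient $\zeta$. Thus $\mathcal R\ge\zeta^2$.

*The variance term.* Assume $s>0$, and set

$$\zeta^2=\tfrac1{40}\min\Big\{D,H\Delta,\frac{\alpha Hs^2}m\Big\},\qquad q=\frac H{2\zeta},\qquad b=q\alpha m\zeta,\qquad\omega=\frac q{\sqrt b}.$$

Let $\varphi(y)=b\sin^2(\omega y/2)$ and $w(y)=\frac b4\sin^2(\omega y)$. For $\theta=(x,y_1,\dots,y_T)$, define

$$U=\sum_jw(y_j),\qquad\Phi=-U+\mathrm i\Big(qx+\sum_j\varphi(y_j)\Big),\qquad\mathcal L=\frac\zeta q\operatorname{Im}\exp(\Phi).$$

Since $\mathcal L(0)=0$ and $|\mathcal L|\le2\zeta^2/H\le\Delta$, (A2) holds. Differentiation gives

$$(\varphi')^2=q^2w,\qquad(w')^2\le q^2w,\qquad|\varphi''|,|w''|\le q^2/2.$$

Along any real unit direction, it follows that $|\partial\Phi|^2\le q^2(1+2U)$ and $|\partial^2\Phi|\le q^2$. Therefore

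$$|\partial^2\mathcal L|\le2\zeta q(1+U)\exp(-U)\le H,$$

which proves (A1).

Take $p=1/2$ and $l=\pi/\omega$. Let $e$ equal $(l/\alpha)(2N-1)$ in the first coordinate $y_j$ that currently vanishes, and zero elsewhere. If there is no such coordinate, let $e=0$. This noise is centered. Its variance is at most $2l^2/\alpha^2=4\pi^2m\zeta^2/(\alpha H)\le s^2$, so (A3) holds.

We claim that, after $t\le T$ steps, $x=-t\alpha m\zeta$, the coordinates $y_1,\dots,y_t$ are odd multiples of $l$, and the others vanish. At such a point, $U=0$ and $qx+\sum_j\varphi(y_j)=-tb+tb=0$. Also, $\varphi'$ and $w'$ vanish at every $y_j$. Hence $\nabla\mathcal L=(\zeta,0,\dots,0)$. If $t<T$, the next step decreases $x$ by $\alpha m\zeta$ and sets $y_{t+1}=-l(2N-1)$. This proves the claim by induction, and so $\mathcal R\ge\zeta^2$.

The larger of the two lower bounds gives part (i). ∎

**Proof of Theorem 2(ii).** Both hypotheses imply $c(D+\epsilon)\ge\sqrt D(\sqrt D+\epsilon)$, the first by Eq. 11. Hence $m=\mu$, and part (i) settles the case $s=0$. For $s>0$, set

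$$r_0=\frac{\sqrt D}2,\qquad\zeta^2=\frac1{40000}\min\Big\{D,H\Delta,\frac{s^4}{\epsilon\mu}\Big\},\qquad v=\frac{4\epsilon\zeta}{r_0},\qquad J=r_0^2+\epsilon.$$

Then $\zeta\le r_0/100$ and $v\le\epsilon/25$. Since $1/\mu\le2D/\epsilon$, we also have $v^2\le128s^4/40000$, so $9v\le s^2$.

In $\mathbb R^3$, let $\mathcal L$ be the ramp in the first coordinate, and let $h=(r_0,0,0)$. Let $Z$ be the average of $B$ independent uniform signs, each scaled by $\sqrt{Bv}$. Then $\mathbb EZ^2=v$ and $\mathbb EZ^4\le3v^2$. Take

$$e=(0,Z,0),\qquad f=(0,2Z,2Z).$$

The total variance is $9v\le s^2$, and $\mathbb E\|k\|^2\le r_0^2+8v\le D$. Thus (A1)–(A4) hold.

On the linear part of the ramp, $k=(r_0,2Z,2Z)$ and $\mathbf C\odot\hat g=\hat g=(\zeta,Z,0)$. We check that clipping is inactive there. For $c\ge c_\star$, this is Lemma 1. Otherwise $c\ge1$ and $\epsilon\le D\le1$, and there are two cases.

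- If $r\le1$, the middle expression of Eq. 13 is at least one.
- If $r>1$, then $\langle k,\hat g\rangle^2\le\|\hat g\|^2(r_0^2+4Z^2)=\|\hat g\|^2(r^2+r_0^2)/2\le\frac58r^2\|\hat g\|^2$. By Eq. 11, $|\beta_0|/\rho\le\sqrt{5/8}\,c_\star\le\sqrt{5/8}\,(1+\sqrt2)/2<1$.

The first coordinate of the direction is therefore

$$y=\zeta-\frac{r_0(r_0\zeta+2Z^2)}{J+8Z^2}=\frac{\epsilon\zeta-(2r_0-8\zeta)Z^2}{J+8Z^2}.$$

By Cauchy–Schwarz and $24v\le J$,

$$\mathbb E\frac{Z^2}{J+8Z^2}\ge\frac{v^2}{Jv+8\,\mathbb EZ^4}\ge\frac v{2J}.$$

Using $r_0\le2r_0-8\zeta\le2r_0$ and $r_0v=4\epsilon\zeta$, we obtain

$$\mathbb Ey\le-\frac{\epsilon\zeta}J,\qquad\|y\|_{L^2}\le\frac{\epsilon\zeta+2\sqrt3\,r_0v}J\le\frac{15\epsilon\zeta}J.$$

Since $\epsilon\le J$ and $450\zeta^2\le H\Delta$, it follows that $\mathbb Ey^2\le-225\zeta\,\mathbb Ey\le-HR\,\mathbb Ey$. Lemma 8 gives $\mathcal R\ge\zeta^2/2$. Combining this with part (i) proves the claim with the constant $1/160000\ge10^{-6}$. ∎

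**Proof of Theorem 2(iii).** Define

$$\lambda_0=\frac{r_0^2}{r_0^2+\epsilon},\qquad\lambda_c=\frac{cr_0}{r_0+\epsilon},\qquad\delta=\lambda_0-\lambda_c\in(0,1),\qquad K=\frac1{\lambda_c}>1,\qquad p=\frac\delta{60K}.$$

Put $s_0=\frac12\min\{r_0\sqrt p,\sqrt{H\Delta}\}$. Since (A3) is an upper bound, we may assume $0<s\le s_0$. Set

$$a=\frac s{\sqrt{p(1+K^2)}},\qquad\zeta=\frac{\delta ap}4\le s,\qquad w=ap-\zeta\in\Big[\frac{3ap}4,\,ap\Big].$$

In $\mathbb R^2$, let $n_1=(1,1)/\sqrt2$ and $n_2=(1,-1)/\sqrt2$. Take $\mathcal L=\ell_\zeta(\langle\theta,n_1\rangle)$, $h=r_0n_1$, $f=0$ and

$$e=a(N-p)n_1+aK(N_1-N_2)n_2.$$

Eq. 17 gives (A3), and $\|k\|\le r_0$ gives (A4). On the linear part of the ramp,

$$\hat g=(aN-w)n_1+aK(N_1-N_2)n_2.$$

Write $x=\langle\hat g,n_1\rangle$ and $y=\langle d,n_1\rangle$. If $N\le1$, then $\|\hat g\|\le s/\sqrt p\le r_0/2$. Both coordinates then conflict, so

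$$y=x-\mathrm{clip}\big(\lambda_0x,\,-\lambda_c\|\hat g\|,\,\lambda_c\|\hat g\|\big).$$

We compare $y$ with $(1-\lambda_0)x$ in three cases.

- If $N=0$, then $\hat g=-wn_1$, and $y-(1-\lambda_0)x=-\delta w$.
- If $N=1$, then $\lambda_c\|\hat g\|\ge a\ge\lambda_0|x|$, and the difference is zero.
- If $N\ge2$, then $\|d\|\le\|\hat g\|$ bounds the difference by $2\|\hat g\|\le4aKN$.

Since $\mathbb Ex=\zeta$, Eq. 17 gives

$$\mathbb Ey\le\zeta-\delta w(1-p)+4aKp^2\le\zeta\Big(1-3(1-p)+\frac{16}{60}\Big)\le-\zeta.$$

Also, $\mathbb Ey^2\le\zeta^2+s^2\le2s^2\le H\Delta/2=HR\zeta$. Lemma 8 yields $\mathcal R\ge\zeta^2/2=\kappa s^2$, with $\kappa=\delta^2p/(32(1+K^2))$.

The last sentence of part (iii) follows from the equality case of Eq. 11. ∎

**Proof of Theorem 3.** Set

$$a=\max\{\sqrt\epsilon,\sqrt{5/2}\;s\},\qquad p=\frac{s^2}{10a^2}\le\frac1{25},\qquad\zeta=\frac{ap}4=\frac{s^2}{40a}.$$

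Then $\frac1{64}\min\{s,s^2/\sqrt\epsilon\}\le\zeta\le s$. Let both task losses equal $\ell_\zeta/2$, and take

$$e=a(N-p),\qquad f=3a(N_1-N_2).$$

The total variance is at most $10a^2p=s^2$. On $[-R,\infty)$, we have $\mathcal P=\zeta$ and

$$\hat u=-\tfrac38ap+a(2N_1-N_2),\qquad\hat v=-\tfrac38ap+a(2N_2-N_1).$$

Eq. 9 constrains the direction in three ways.

- If $N=0$, the two gradients agree, so $d=-3ap/4$.
- If $N=1$, one gradient is at most $-a$, so $d\le\epsilon/(8a)\le a/8$.
- If $N\ge1$, then $|d|\le3ap/2+6aN\le7aN$.

By Eq. 17 and $p\le1/25$,

$$\mathbb E_td\le ap\Big(-\frac34(1-p)+\frac18+7p\Big)\le-\zeta,$$

$$\mathbb E_td^2\le a^2p^2+49a^2(p+p^2)\le51a^2p\le6s^2\le HR\zeta.$$

By Lemma 8, the iterates remain in $[-R,\infty)$ forever with probability at least $1/2$. On that event, $\mathcal P(\theta_t)=\zeta$ for all $t$. ∎
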